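\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,times,mdframed}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\Prob}{\operatorname{\mathbb{P}}}
\newcommand{\setF}{\mathbb{F}}
\newcommand{\setS}{\mathbb{S}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dec}{\operatorname{dec}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\title{\LARGE\bf The Query Exponent of Structured Tensor Learning}
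\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Large tensors are often accessible only through contractions with vectors along some of their modes. For matrices, about $\sqrt{\log|\setF|}$ such queries are known to yield a near-best approximation from any finite class $\setF$. For higher orders, no general bound below the $O(\log|\setF|)$ cost of scalar measurements appears to be known. We determine the exponent for every order and every access pattern. Let $\tau^\star$ be the fractional transversal number of the family of mode sets that a query may contract. For every fixed $\eta>0$, $O((\log|\setF|)^{1/\tau^\star+\eta})$ nonadaptive queries give a constant-factor approximation of an arbitrary tensor, and $\Omega((\log|\setF|)^{1/\tau^\star})$ queries are necessary even with adaptivity. When any $j$ of the $k$ modes may be contracted, the complexity is $\Theta((\log|\setF|)^{j/k})$. This gives a cube-root law for third-order tensors with matrix-valued responses, and the exponent $1-1/k$ for learning forms of degree $k$ from gradients. The bounds do not depend on the dimensions. They follow from a result that uses no linearity: the same exponents govern the learning of any function class on a product space from rows, columns, fibers or slices.
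\end{abstract}

\section{Introduction}
\label{sec:intro}

In many learning problems, one observation returns a whole slice of the unknown object. A regression model with matrix-valued responses returns the contraction of a third-order tensor with an input vector~\cite{qin}. Derivative tensors of simulation models can be applied to vectors but are too large to form~\cite{alger}. A predictor that releases explanations returns a gradient with each value~\cite{milli}, and data arrays are often sampled by complete fibers or slabs~\cite{mahoney,zhang}. Each answer contains many numbers, but these numbers share the same input and are strongly dependent. It is therefore unclear how many scalar observations one answer is worth.

The simplest treatment keeps one scalar from each answer. A union bound then shows that $O(\log|\setF|)$ queries suffice to compete with the best member of a finite class $\setF$. Much smaller counts are available for particular low-rank formats, through cross approximation and related methods~\cite{mahoney,oseledets,zhang,alger}. These methods rely on the algebra of the format and do not apply to a general class.

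For matrices, a general theory was initiated by Amsel et al.~\cite{amsel}, who asked how much can be gained from vector-valued answers for an arbitrary class. They obtain a $(3+\epsilon)$-approximation in the Frobenius norm from $\wt O(\sqrt{\log|\setF|}/\epsilon^2)$ adaptive products with the matrix and its transpose, and they show that the square root is optimal. An update to their paper improves the factor to $1+\epsilon$. Subsequent work treats individual sparsity patterns~\cite{musco} and access without the transpose~\cite{halikias}.

These results are specific to two modes. Unfolding a tensor does not reduce the problem to them, since a product with an unfolding requires a contraction with an arbitrary array, whereas a query accepts only vectors. The recent work of Qin and Chen~\cite{qin} on streaming Tensor-on-Matrix regression suggests what could be true at higher order. Because all fibers of a $d_1\times d_2\times d_3$ tensor share the same input, they need only $O(d_3)$ contractions along the third mode for a restricted isometry property. For a cube, this is the cube root of the number of parameters. They also prove that fewer than $d_3$ contractions annihilate some rank-one tensor, so this isometry cannot be made dimension-free even for low-rank classes. We are led to the following problem.

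\medskip
\begin{mdframed}[linewidth=0.3pt]
\centering {\bf Question}: How many contractions are needed to learn a near-best approximation of a tensor from an arbitrary class, and how does the answer depend on which modes may be contracted?
\end{mdframed}
\medskip

We answer this question by showing that, as far as the exponent is concerned, no class is harder than a dense box with the same description length. Our results are the following.

\begin{itemize}
\item \emph{The exponent for every access pattern.} For arbitrary functions on a product space, $O((\log|\setF|/\epsilon)^{\beta+\eta})$ random slices give error $O(\opt+\epsilon)$, where $1/\beta$ is the fractional transversal number of the access pattern (Theorem~\ref{thm:general}). The exponent $\beta$ is optimal (Proposition~\ref{prop:lower}).
\item \emph{Sharp bounds for uniform patterns.} When any $j$ of the $k$ coordinates may be fixed, a second algorithm removes the loss $\eta$ and has explicit constants (Theorem~\ref{thm:uniform}).
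\item \emph{Relative-error tensor approximation.} The same exponents hold for contraction queries, with purely multiplicative error and no assumption on the tensor or the class (Theorems~\ref{thm:tensor} and~\ref{thm:lower}). For single-mode contractions, we also obtain the factor $1+\epsilon$ with an output that may lie outside the class (Theorem~\ref{thm:single}).
\end{itemize}

One step of our proofs resembles the window accounting of~\cite{qin}. There, an update spreads a fixed total weight over a window of samples, and a comparison with an averaged recursion shows that the leading error depends on the total weight and not on the window length. We use a counterpart of this principle for exponential weights (Lemma~\ref{lem:window}) and apply it to nested windows, one for each mode. The telescoping identity behind that lemma is the classical progressive mixture argument~\cite{yang,catoni,cesa}. Its use on two levels is familiar from information-theoretic analyses of learning to learn~\cite{baxter,jeon}. The main new ingredient is a version of Shearer's inequality~\cite{chung,finner} for approximate descriptions of functions (Lemma~\ref{lem:glue}). Its induction over the modes is modeled on worst-case optimal join algorithms~\cite{ngo}. Our tensor lower bound extends the net construction of~\cite{amsel}.

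{\bf Notation}: Tensors are written in calligraphic letters, and $\|\cdot\|_F$ is the Frobenius norm. We put $[k]=\{1,\dots,k\}$. For $x=(x_1,\dots,x_k)$ and $S\subseteq[k]$, we write $x_S=(x_i)_{i\in S}$. A tensor $\calX$ of order $k$ is identified with the multilinear form $\calX(x)=\langle\calX,x_1\circ\cdots\circ x_k\rangle$. Logarithms are natural and all functions are measurable. The order $k\ge2$ is fixed, and constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ may depend on it.

\section{Slice and Contraction Query Models}
\label{sec:model}

An \emph{access pattern} is a nonempty family $\setS$ of nonempty subsets of $[k]$. It lists the sets of coordinates that a query may fix. A learner is \emph{nonadaptive} if it chooses all its queries before seeing any answer. We count queries and do not restrict computation. The class $\setF$ is known and finite, with $|\setF|\ge2$, and we write $H=\log|\setF|$.

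\paragraph{Slice queries}
Let $\mathsf X=\mathsf X_1\times\dots\times\mathsf X_k$ carry a known product distribution $\mu=\mu_1\otimes\dots\otimes\mu_k$, with marginals $\mu_S$. Labels lie in a separable metric space whose metric $\rho$ is bounded by one. The zero-one loss is an example. For an arbitrary unknown function $f$ on $\mathsf X$, define
\begin{equation}
\dist(g,h)=\E_{x\sim\mu}\rho(g(x),h(x)),\qquad \opt=\min_{h\in\setF}\dist(h,f).
\end{equation}
A query consists of $S\in\setS$ and a value $u$ of $x_S$. Its answer is the \emph{$S$-slice} $f(u,\cdot)$, a function of the remaining coordinates.

\paragraph{Contraction queries}
Let $\calX^\star\in\R^{d_1\times\dots\times d_k}$ be arbitrary, let $\setF$ consist of tensors of the same size, and define
\begin{equation}
\Delta=\min_{\calB\in\setF}\|\calB-\calX^\star\|_F .
\end{equation}
A query consists of $S\in\setS$ and vectors $(x_i)_{i\in S}$. Its answer is the tensor of order $k-|S|$ obtained by contracting $\calX^\star$ with these vectors. This is exactly an $S$-slice of the form $\calX^\star(\cdot)$.

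\paragraph{The exponent}
For an access pattern $\setS$, let
\begin{equation}
\label{eq:beta}
\beta=\max_{\alpha}\,\min_{S\in\setS}\,\sum_{i\in S}\alpha_i=\min_{p}\,\max_{i\in[k]}\,\sum_{S\ni i}p_S,
\end{equation}
where $\alpha$ and $p$ range over the probability vectors on $[k]$ and on $\setS$. The two expressions agree by the minimax theorem, and $1/\beta$ is the fractional transversal number $\tau^\star$ of $\setS$. To interpret \eqref{eq:beta}, consider a box with $N$ entries and side lengths $N^{\alpha_i}$. Reading it by $S$-slices takes $N^{\sum_{i\in S}\alpha_i}$ queries, so $N^\beta$ is the cost of reading the least favorable box. Table~\ref{tab:beta} gives examples.

\begin{table}[ht]
\centering
\caption{The exponent $\beta$ for several access patterns.}
\label{tab:beta}
\begin{tabular}{clc}
\hline
Order & Modes that a query may contract & $\beta$\\
\hline
$2$ & either mode, as in~\cite{amsel} & $1/2$\\
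$3$ & the third mode only, as in~\cite{qin} & $1$\\
$3$ & any one mode & $1/3$\\
$3$ & any two modes & $2/3$\\
$7$ & any line of the Fano plane & $3/7$\\
$k$ & any $j$ modes & $j/k$\\
\hline
\end{tabular}
\end{table}

\section{Guarantees for Learning from Slices}
\label{sec:slices}

\subsection{General Access Patterns}

We first show that reading a box is essentially the hardest task under any access pattern.

\begin{theorem}[General patterns]
\label{thm:general}
For every $\eta>0$, there is a constant $C=C(k,\eta)$ with the following property. For every $\setS$, $\setF$ and $\epsilon\in(0,1/2]$, a nonadaptive learner makes at most $C(H/\epsilon)^{\beta+\eta}$ slice queries and returns $\wh h\in\setF$ such that, for every $f$,
\begin{equation}
\E\dist(\wh h,f)\le C(\opt+\epsilon).
\end{equation}
The queries are independent random slices, and their law does not depend on $\rho$.
\end{theorem}

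Appendix~\ref{app:general} contains the proof, which alternates two operations. Informally, suppose that $f$ has an approximate description of length $M$. After $Q$ random $S$-slices have been seen, a fresh $S$-slice has a description of length $M/Q$. Descriptions of the slices of all allowed types can then be glued, without further queries, into a description of $f$ of length roughly $(M/Q)^{1/(1-\beta)}$. This is shorter than $M$ once $Q$ exceeds $M^\beta$. A bounded number of rounds makes the description short enough that $f$ can be predicted.

\subsection{Uniform Access Patterns}

The most common patterns allow any $j$ coordinates to be fixed. For them, the exponent is attained exactly.

\begin{theorem}[Uniform patterns]
\label{thm:uniform}
Let $\setS$ consist of all $j$-element subsets of $[k]$, where $1\le j\le k$. For every integer $m\ge1$, a nonadaptive learner makes at most $2(km)^j$ slice queries and returns $\wh h\in\setF$ such that, for every $f$,
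\begin{equation}
\E\dist(\wh h,f)\le7(4k)^{j-1}\Big(\opt+\frac{H}{m^k}\Big).
\end{equation}
The law of the queries does not depend on $\rho$.
\end{theorem}

We prove this in Appendix~\ref{app:uniform}. Thus $O(m^j)$ slices give the rate $H/m^k$ that is usually associated with $m^k$ independent examples. For instance, if a binary matrix belongs to $\setF$, then $O(m)$ random rows and columns predict all but an expected fraction $O(H/m^2)$ of its entries. This holds for every class and every matrix size.

Both theorems extend to binary classes of VC dimension $V$, which have $\epsilon$-covers under $\mu$ of logarithmic size $O(V\log(1/\epsilon))$~\cite{haussler}. The next result shows that the exponent is optimal in both $V$ and $\epsilon$, even when $\opt=0$.

\begin{proposition}
\label{prop:lower}
For every $\setS$, integer $V\ge1$ and $0<\epsilon\le2^{-k-4}$, there is a binary class on a finite product space with the uniform distribution, with VC dimension at most $V$ and $H\le V\log(1/\epsilon)$, for which the following holds. Every adaptive learner with expected zero-one error at most $\epsilon$ on all $f\in\setF$ needs more than $2^{-k-1}(V/(4\epsilon))^\beta$ queries.
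\end{proposition}

The argument is given in Appendix~\ref{app:lower}.

\section{Guarantees for Structured Tensor Approximation}
\label{sec:tensors}

\subsection{Relative Error under Arbitrary Patterns}

Tensor approximation involves an unbounded loss and an unknown error scale $\Delta$. Since the queries above do not depend on the metric, the same answers can be processed at every scale. One more query then selects the scale.

\begin{theorem}[Upper bound]
\label{thm:tensor}
For every $\eta>0$, there are constants $C$ and $\gamma$, depending only on $k$ and $\eta$, with the following property. For every $\setS$ and $\setF$, a nonadaptive learner makes at most $CH^{\beta+\eta}$ contraction queries and returns $\wh\calB\in\setF$ such that, for every $\calX^\star$,
\begin{equation}
\Prob\big(\|\wh\calB-\calX^\star\|_F\le\gamma\Delta\big)\ge 9/10 .
\end{equation}
If $\setS$ consists of all $j$-element subsets of $[k]$, then $CH^{j/k}$ queries suffice, with $C$ and $\gamma$ depending only on $k$.
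\end{theorem}

\begin{theorem}[Lower bound]
\label{thm:lower}
Let $\gamma\ge1$ and $H_0\ge\log(1+1600\gamma)$. For every $\setS$, there are dimensions and a class with $\log|\setF|\le H_0$ for which the following holds. Every adaptive learner that returns a tensor within distance $\gamma\Delta$ of $\calX^\star$ with probability at least $1/4$, for all $\calX^\star$, needs more than
\begin{equation}
2^{-k-1}\Big(\frac{H_0}{\log(1+1600\gamma)}\Big)^{\beta}
\end{equation}
contraction queries. The output is not required to lie in $\setF$.
\end{theorem}

See Appendices~\ref{app:tensor} and~\ref{app:lower} for the proofs. For $k=2$ and $j=1$, we recover the square-root law of~\cite{amsel}, with nonadaptive queries but a larger approximation factor. For $k=3$, the worst-case complexity is $\Theta(H^{1/3})$ with matrix-valued answers and $\Theta(H^{2/3})$ with vector-valued answers. By \eqref{eq:beta}, a polynomial gain over scalar measurements is possible if and only if no mode is contracted by every allowed query.

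\begin{remark}[Infinite classes]
Applying Theorem~\ref{thm:tensor} to an $r$-net of an infinite class gives the error $\gamma(\Delta+r)$, with $H$ equal to the logarithm of the size of the net. For the unit ball of a $q$-dimensional space of tensors and $r\le1$, this requires $O((q\log(3/r))^{j/k})$ queries under the uniform pattern.
\end{remark}

\subsection{Single-mode Contractions}

When any single mode may be contracted, the large factor $\gamma$ can be removed.

\begin{theorem}
\label{thm:single}
Let $\setS=\{\{1\},\dots,\{k\}\}$ and $\epsilon\in(0,1)$. A nonadaptive learner makes at most $C(k,\epsilon)H^{1/k}$ contraction queries and returns a tensor $\wh\calX$ such that $\|\wh\calX-\calX^\star\|_F\le(1+\epsilon)\Delta$ with probability at least $3/4$. On the same event, the member of $\setF$ nearest to $\wh\calX$ has error at most $(3+2\epsilon)\Delta$.
\end{theorem}

Appendix~\ref{app:tensor} gives the proof, which refines the output of Theorem~\ref{thm:tensor} using the squared loss.

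\subsection{Derivative Oracles}

A homogeneous polynomial of degree $k$ has the form $P(v)=\calX(v,\dots,v)$ for a unique symmetric tensor $\calX$. Its Bombieri norm is $\|\calX\|_F$. An oracle of order $r$ returns $\nabla^rP(v)$ at a chosen point $v$.

\begin{corollary}
\label{cor:derivative}
Let $0\le r<k$, and let $\gamma$ be a sufficiently large constant depending on $k$. In the worst case over dimensions and classes of logarithmic size at most $H$, finding a $\gamma$-approximation of an unknown homogeneous polynomial of degree $k$ in the Bombieri norm takes $\Theta(H^{1-r/k})$ oracle calls of order $r$, as $H\to\infty$.
\end{corollary}

This is proved in Appendix~\ref{app:lower}. A cubic form therefore costs $\Theta(H)$ values, $\Theta(H^{2/3})$ gradients or $\Theta(H^{1/3})$ Hessians.

\section{Conclusion}

The query exponent of learning from slices or contractions is the reciprocal of the fractional transversal number of the access pattern. It does not depend on the dimensions, on linearity or on adaptivity. For uniform patterns, our bounds for tensors match up to constants. Three limitations remain. For general patterns, the upper bound loses an arbitrarily small power, and its constants grow rapidly as that power decreases. We obtain the factor $1+\epsilon$ only for single-mode contractions, and only with an output that may lie outside the class. Finally, the learners enumerate the class and are not computationally efficient.

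\appendix

\section{Proof of Theorem~\ref{thm:general}}
\label{app:general}

\subsection{The window lemma}

Let $\pi$ be a probability vector on a finite set $I$. For $v\in\R^I$, let $\pi[v]$ be the probability vector proportional to $\pi(\iota)e^{-v(\iota)}$. For $\ell\in[0,1]^I$ and $M>0$, define
\begin{equation}
\label{eq:gibbs}
\Phi_M(\pi,\ell)=-\frac1M\log\sum_{\iota\in I}\pi(\iota)e^{-M\ell(\iota)}
=\min_\nu\Big\{\langle\nu,\ell\rangle+\frac{\KL(\nu\|\pi)}{M}\Big\}.
\end{equation}
The minimum is over probability vectors. It is attained at $\nu=\pi[M\ell]$, because the expression in braces equals $\Phi_M(\pi,\ell)+\KL(\nu\|\pi[M\ell])/M$. Hence $\Phi_M(\pi,\ell)$ is nonincreasing in $M$, concave in $\ell$, and $1$-Lipschitz in $\ell$ for the maximum norm. Since $e^{-u}\le1-u/2$ on $[0,1]$, we also have
\begin{equation}
\label{eq:rateone}
\langle\pi,\ell\rangle\le2\Phi_1(\pi,\ell).
\end{equation}

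The next lemma spreads a total weight $NM$ over a window of $N$ losses. The update may use inexact losses $\wt\ell_c$.

\begin{lemma}
\label{lem:window}
Let $(\ell,\wt\ell)$ be a random pair of vectors in $[0,1]^I$ with $\E\|\ell-\wt\ell\|_\infty\le\delta$. Let $\wt\ell_1,\dots,\wt\ell_N$ be independent copies of $\wt\ell$, and let $a$ be uniform on $\{0,\dots,N-1\}$, all independent of each other and of the pair. Put $\pi'=\pi[M\sum_{c\le a}\wt\ell_c]$. Then
\begin{equation}
\label{eq:window}
\E\Phi_M(\pi',\ell)\le\E\Phi_{NM}\Big(\pi,\frac1N\sum_{c=1}^N\wt\ell_c\Big)+\delta\le\Phi_{NM}(\pi,\E\ell)+2\delta .
\end{equation}
\end{lemma}

\begin{proof}
Let $\pi^{(b)}=\pi[M\sum_{c\le b}\wt\ell_c]$. The normalizing constants telescope, so
\[
\frac1N\sum_{b=0}^{N-1}\Phi_M(\pi^{(b)},\wt\ell_{b+1})=\Phi_{NM}\Big(\pi,\frac1N\sum_{c=1}^N\wt\ell_c\Big).
\]
Since $\wt\ell_{b+1}$ is independent of $\pi^{(b)}$, the left side has expectation $\E\Phi_M(\pi',\wt\ell)$. The Lipschitz property gives the first inequality. The second follows from Jensen's inequality and $\|\E\wt\ell-\E\ell\|_\infty\le\delta$.
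\end{proof}

\subsection{Codes}

\begin{definition}
For $S\subseteq[k]$, an \emph{$S$-code} consists of finitely many functions $(h_\iota)_{\iota\in I}$ on $\mathsf X$ and a probability vector $\pi(x_S)$ on $I$ that depends on $x$ only through $x_S$. We denote the code by $\pi$. For a function $g$, put
\[
\ell_g(x_S)(\iota)=\E\big[\rho(h_\iota(x),g(x))\,\big|\,x_S\big].
\]
The \emph{cost of the code at rate $M$} is
\[
J_M(\pi;f)=\E_{x_S}\Phi_M\big(\pi(x_S),\ell_f(x_S)\big).
\]
An $\emptyset$-code is called \emph{global}.
\end{definition}

The cost is nonincreasing in the rate. The triangle inequality gives
\begin{equation}
\label{eq:proxy}
\E_{x_S}\|\ell_f(x_S)-\ell_g(x_S)\|_\infty\le\dist(f,g).
\end{equation}
To \emph{decode} a code, fix an order on $I$ and draw one uniform variable $U\in(0,1)$. Set $\dec(\pi)(x)=h_\iota(x)$, where $\iota$ is the $U$-quantile of $\pi(x_S)$. By \eqref{eq:rateone},
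\begin{equation}
\label{eq:decode}
\E_U\dist(\dec(\pi),f)=\E_{x_S}\langle\pi(x_S),\ell_f(x_S)\rangle\le2J_1(\pi;f).
\end{equation}
Finally, if $\wh h$ is the member of $\setF$ nearest to a function $g$, then
\begin{equation}
\label{eq:round}
\dist(\wh h,f)\le2\dist(g,f)+\opt .
\end{equation}

\subsection{Gluing codes}

\begin{lemma}
\label{lem:glue}
Let $k\ge0$ and $S_1,\dots,S_n\subseteq[k]$, where repeated and empty sets are allowed. Let $w_1,\dots,w_n\ge0$ satisfy
\begin{equation}
\label{eq:cover}
\sum_{t}w_t\ge1,\qquad\sum_{t:\,i\notin S_t}w_t\ge1\quad\text{for all }i\in[k].
\end{equation}
Let $K\ge2$ and $L\ge1$ be integers, let $M_t=K^{b_t}$ with $b_t\in\{0,\dots,L\}$, and put $M=K^k\prod_tM_t^{w_t}$. There is a randomized procedure, with no access to $f$, that turns any $S_t$-codes $\pi_t$, $t\in[n]$, into a global code $\pi$ such that, for every $f$,
\begin{equation}
\E J_M(\pi;f)\le C_k\sum_{t=1}^nJ_{M_t}(\pi_t;f).
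\end{equation}
Here $C_0=1$ and $C_k=5(2nC_{k-1})^{L+1}$. The index set of $\pi$ depends only on the parameters above and on the index sets of the $\pi_t$.
\end{lemma}

\begin{proof}
We use induction on $k$. For $k=0$, the space is a point and every code is global. Return a code with the smallest $M_t$. By \eqref{eq:cover}, this rate is at most $M$, which proves the claim.

Let $k\ge1$ and write $x=(z,y)$, with $z\in\mathsf X_1$ and $y\in\mathsf X'=\mathsf X_2\times\dots\times\mathsf X_k$. Put
\[
\Sigma=\sum_tJ_{M_t}(\pi_t;f),\qquad T=\{t:1\notin S_t\},\qquad b=\min_{t\in T}b_t .
\]
The set $T$ is nonempty by \eqref{eq:cover}. For $0\le l\le b$, let $M_{t,l}=M_t/K^l$ if $t\in T$, and $M_{t,l}=M_t$ otherwise. Since $\sum_{t\in T}w_t\ge1$,
\begin{equation}
\label{eq:Nl}
K^{k-1}\prod_tM_{t,l}^{w_t}\le N_l:=M/K^{l+1}.
\end{equation}

\paragraph{Step 1: construction.}
The random seed consists of the following independent variables:
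\begin{itemize}
\item points $z_{l,c}\sim\mu_1$, for $1\le l\le b$ and $c\in[K^l]$;
\item integers $a_l$ uniform on $\{0,\dots,K^l-1\}$, for $0\le l\le b$;
\item seeds $\omega_l$ for the procedure on $\mathsf X'$, for $0\le l<b$;
\item a decoding variable $U$.
\end{itemize}
Given the seed, we describe a sampling process with levels $l=0,\dots,b$. At level $l\ge1$, it has available functions $g_{l,c}$ on $\mathsf X'$, $c\in[K^l]$, which serve as guesses for the slices $f(z_{l,c},\cdot)$.

At level $l$, define $(S_t\cup\{1\})$-codes $\pi_{t,l}$ with the same functions $h_\iota$ as $\pi_t$. For $t\notin T$, put $\pi_{t,l}=\pi_t$. For $t\in T$, put
\begin{equation}
\label{eq:update}
\pi_{t,l}(z,y_{S_t})=\pi_t(y_{S_t})\Big[M_{t,l}\sum_{c\le a_l}\wt\ell_c\Big],\qquad
\wt\ell_c(\iota)=\E_y\big[\rho(h_\iota(z_{l,c},y),g_{l,c}(y))\,\big|\,y_{S_t}\big].
\end{equation}
No guesses are needed at level $0$, since $a_0=0$.

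Suppose $l<b$. For each fixed $z$, these codes restrict to $(S_t\setminus\{1\})$-codes on $\mathsf X'$, and \eqref{eq:cover} still holds. Apply the induction hypothesis with rates $M_{t,l}$ and seed $\omega_l$ to obtain a global code $\sigma_l(z)$ on $\mathsf X'$. Independently for each $c\in[K^{l+1}]$, draw an index from $\sigma_l(z_{l+1,c})$, and let $g_{l+1,c}$ be the function with that index.

At level $b$, fix $t^\circ\in T$ with $M_{t^\circ,b}=1$ and output $\wh g=\dec(\pi_{t^\circ,b})$.

The global code $\pi$ is defined by this process. Its indices are the tuples of indices drawn at all levels, its probability vector is the law of the tuple given the seed, and the function attached to a tuple is the resulting $\wh g$. If $b=0$, there is only the empty tuple. The construction does not involve $f$.

\paragraph{Step 2: a distribution adapted to $f$.}
For the analysis, let $\theta_{l,z}$ be the vector of distances from the functions of $\sigma_l(z)$ to $f(z,\cdot)$. Modify the process by replacing each draw from $\sigma_l(z)$ with a draw from $\sigma_l(z)[N_l\theta_{l,z}]$. Let $\nu$ be the resulting law of the tuple, given the seed. In the rest of the proof, expectations include the seed and the modified process. By \eqref{eq:gibbs},
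\begin{equation}
\label{eq:split}
\E J_M(\pi;f)\le\E\dist(\wh g,f)+\frac1M\E\KL(\nu\|\pi).
\end{equation}
With an independent $z\sim\mu_1$, define
\[
A_l=\E\sum_tJ_{M_{t,l}}(\pi_{t,l};f),\qquad
B_l=\E J_{N_l}\big(\sigma_l(z);f(z,\cdot)\big),\qquad
e_l=\E\dist\big(g_{l,1},f(z_{l,1},\cdot)\big),
\]
and put $e_0=0$. The seed $\omega_l$ is independent of the codes $\pi_{t,l}$. The cost of $\pi_{t,l}$ is the average over $z$ of the costs of its restrictions. Hence the induction hypothesis and \eqref{eq:Nl} give
\begin{equation}
\label{eq:BA}
B_l\le C_{k-1}A_l,\qquad 0\le l<b.
\end{equation}
Each modified draw attains the minimum in \eqref{eq:gibbs}, and both terms there are nonnegative. A draw at level $l$ therefore has expected distance at most $B_l$ and expected relative entropy at most $N_lB_l$. There are $K^{l+1}=M/N_l$ such draws. The chain rule for relative entropy yields
\begin{equation}
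\label{eq:KL}
e_{l+1}\le B_l,\qquad \frac1M\E\KL(\nu\|\pi)\le\sum_{l<b}B_l .
\end{equation}

\paragraph{Step 3: propagation of the error.}
We claim that
\begin{equation}
\label{eq:Ae}
A_l\le\Sigma+2ne_l,\qquad 0\le l\le b.
\end{equation}
The terms with $t\notin T$ are unchanged, so fix $t\in T$. For $l\ge1$, condition on $y_{S_t}$ and on everything that determines $\sigma_{l-1}(\cdot)$. The pairs $(z_{l,c},g_{l,c})$ are then independent and identically distributed. Let $(z,g)$ be one more copy. Let $\wt\ell$ be its loss vector as in \eqref{eq:update}, and let $\ell=\ell_f(z,y_{S_t})$. The conditional mean of $\ell$ is $\ell_f(y_{S_t})$, and the unconditional mean of $\|\ell-\wt\ell\|_\infty$ is at most $e_l$. Applying Lemma~\ref{lem:window} conditionally, with window length $K^l$ and weight $M_{t,l}$, gives
\[
\E J_{M_{t,l}}(\pi_{t,l};f)\le J_{M_t}(\pi_t;f)+2e_l .
\]
For $l=0$, the same bound is Jensen's inequality in $z$. Summing over $t$ proves \eqref{eq:Ae}.

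\paragraph{Step 4: conclusion.}
Let $q=2nC_{k-1}\ge2$ and $B_{-1}=0$. By \eqref{eq:BA}--\eqref{eq:Ae}, $B_l\le C_{k-1}\Sigma+qB_{l-1}$, and therefore $B_l\le q^{l+1}\Sigma$. It follows that $\sum_{l<b}B_l\le q^{b+1}\Sigma$ and $A_b\le2q^{b+1}\Sigma$. The variable $U$ is independent of $\pi_{t^\circ,b}$, so \eqref{eq:decode} gives $\E\dist(\wh g,f)\le2A_b$. Substituting into \eqref{eq:split}, we obtain $\E J_M(\pi;f)\le5q^{b+1}\Sigma\le C_k\Sigma$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}

\begin{proof}
Let $n=|\setS|\le2^k$ and $N=H/\epsilon\ge1$, and set
\[
L=\lceil(k+2)/\eta\rceil,\qquad K=\max\{2,\lceil N^{1/L}\rceil\},\qquad r=\lceil\beta L\rceil+k+1,\qquad Q=K^r .
\]
The learner maintains a global code $\pi$ and a rate $K^b$. It starts with the uniform distribution on $\setF$ and $b=L$. By \eqref{eq:gibbs}, the initial cost is at most $\opt+H/K^L\le\opt+\epsilon$.

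\paragraph{Step 1: reducing the rate.}
Suppose $b>r$, which implies $\beta<1$. For each $S\in\setS$, query fresh independent points $u_1,\dots,u_Q\sim\mu_S$, and draw $a$ uniformly from $\{0,\dots,Q-1\}$. The answers determine the vectors $\ell_f(u_c)$. Form the $S$-code
\[
\pi_S=\pi\Big[K^{b-r}\sum_{c\le a}\ell_f(u_c)\Big].
\]
Given $\pi$, Lemma~\ref{lem:window} with $\delta=0$ shows that $\E J_{K^{b-r}}(\pi_S;f)\le J_{K^b}(\pi;f)$.

Let $p$ attain the minimum in \eqref{eq:beta}. The weights $w_S=p_S/(1-\beta)$ satisfy \eqref{eq:cover} and sum to $1/(1-\beta)$. Lemma~\ref{lem:glue} turns the codes $\pi_S$ into a global code whose rate is $K$ raised to the power
\[
k+\frac{b-r}{1-\beta}\le k+\frac{b-\beta b-(k+1)}{1-\beta}\le b-1 .
\]
By monotonicity, we may assign it the rate $K^{b-1}$. Thus $b$ decreases by one, and the expected cost grows by a factor of at most $nC_k$.

\paragraph{Step 2: decoding.}
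After at most $L$ rounds, $b\le r$. Raise the rate to $K^r$, and make $Q$ more queries of a single type $S$. As in Step~1, this gives an $S$-code of rate one without increasing the expected cost. By \eqref{eq:decode}, its decoding $g$ satisfies
\[
\E\dist(g,f)\le2(nC_k)^L(\opt+\epsilon).
\]
Return the member of $\setF$ nearest to $g$ and apply \eqref{eq:round}.

\paragraph{Step 3: number of queries.}
The number of rounds is deterministic, so all query points can be drawn in advance. Since $K\le2N^{1/L}$ and $r\le\beta L+k+2$, their number is at most
\[
(L+1)nQ\le(L+1)\,n\,2^{L+k+2}N^{\beta+\eta}.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:uniform}}
\label{app:uniform}

\begin{proof}
For every $S\subseteq[k]$ with $|S|\le j$, we construct a random function $f_S$ that is close to $f$ and whose $S$-slices can be computed from few queries. We put $f_S=f$ when $|S|=j$ and proceed by decreasing size, using independent randomness for each $S$. The single $\emptyset$-slice of $f_\emptyset$ is the whole function. All loss vectors in this proof are indexed by $\setF$.

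\paragraph{Step 1: construction.}
Let $s=|S|<j$ and $r=k-s$. List the modes outside $S$ as $i_1,\dots,i_r$, and put $g_l=f_{S\cup\{i_l\}}$. Write $y_0=x_S$, $y_l=x_{i_l}$ and $y_{0:l}=(y_0,\dots,y_l)$.

For $b\in[m^s]$ and $c\in[m]$, draw $v_b\sim\mu_S$ and $v_{b,c}\sim\mu_{i_1}$. Draw $a_0$ uniformly from $\{0,\dots,m^s-1\}$. With $\pi_{\rm u}$ uniform on $\setF$, set
\[
\lambda_b=\frac1m\sum_{c=1}^m\ell_{g_1}(v_b,v_{b,c}),\qquad
\pi_0=\pi_{\rm u}\Big[m^r\sum_{b\le a_0}\lambda_b\Big].
\]
For $S=\emptyset$, we have $\pi_0=\pi_{\rm u}$, and no query is needed for it.

Next, for $l=1,\dots,r$, draw $u_{l,1},\dots,u_{l,m}\sim\mu_{i_l}$, draw $a_l$ uniformly from $\{0,\dots,m-1\}$, and define
\begin{equation}
\label{eq:nested}
\pi_l=\pi_{l-1}\Big[m^{r-l}\sum_{c\le a_l}\ell_{g_l}(y_{0:l-1},u_{l,c})\Big].
\end{equation}
All draws are independent. The vector $\pi_l$ depends on $x$ only through $y_{0:l-1}$. Regard $\pi_r$ as a $[k]$-code, and let $f_S=\dec(\pi_r)$.

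\paragraph{Step 2: error.}
With an independent $x\sim\mu$, put
\[
\Psi_l=\E\Phi_{m^{r-l}}\big(\pi_l,\ell_f(y_{0:l})\big),\qquad e_l=\E\dist(g_l,f).
\]
Condition on $g_1,\dots,g_r$, on $y_{0:l-1}$ and on $\pi_{l-1}$. Then $y_l,u_{l,1},\dots,u_{l,m}$ are independent with law $\mu_{i_l}$. Apply Lemma~\ref{lem:window} with $N=m$, $\ell=\ell_f(y_{0:l})$ and $\wt\ell=\ell_{g_l}(y_{0:l})$. Together with \eqref{eq:proxy}, this gives
\[
\Psi_l\le\Psi_{l-1}+2e_l,\qquad 2\le l\le r.
\]
For $l=1$, we use only the first inequality of \eqref{eq:window}:
\[
\Psi_1\le\E\Phi_{m^r}(\pi_0,\lambda)+e_1,\qquad \lambda=\frac1m\sum_{c=1}^m\ell_{g_1}(y_0,u_{1,c}).
\]
Given $g_1$, the vectors $\lambda_b$ are independent copies of $\lambda$, whose mean is $(\dist(h,g_1))_{h\in\setF}$. Lemma~\ref{lem:window} with $N=m^s$ and $\delta=0$, followed by \eqref{eq:gibbs}, shows that $\E\Phi_{m^r}(\pi_0,\lambda)\le\opt+e_1+H/m^k$. Therefore
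\begin{equation}
\label{eq:chain}
\Psi_r\le\xi+2\sum_{l=1}^re_l,\qquad \xi=\opt+\frac H{m^k}.
\end{equation}
Let $E_s$ be the largest value of $\E\dist(f_S,f)$ over sets of size $s$. Then $E_j=0$, and \eqref{eq:decode} and \eqref{eq:chain} give $E_s\le2\xi+4kE_{s+1}$. Hence $E_0\le3(4k)^{j-1}\xi$. By \eqref{eq:round}, the member of $\setF$ nearest to $f_\emptyset$ satisfies the claimed bound.

\paragraph{Step 3: number of queries.}
Suppose that the vectors $\pi_0$ have been computed for $S$ and for its supersets of size less than $j$. By \eqref{eq:nested}, the $S$-slice of $f_S$ at $y_0$ is determined by the slices of the functions $g_l$ at the points $(y_0,u_{l,c})$. There are at most $km$ of these. By induction, one $S$-slice of $f_S$ costs at most $(km)^{j-s}$ queries.

For nonempty $S$, the vector $\pi_0$ is computed once, from at most $m^{s+1}$ slices of $g_1$. The total number of queries is thus at most
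\[
(km)^j+\sum_{s=1}^{j-1}\binom ks m^{s+1}(km)^{j-s-1}\le(km)^j+k^{j-1}m^j\sum_{s\ge1}\frac1{s!}\le2(km)^j .
\]
Every query location is a tuple of the random points drawn in Step~1. It depends neither on the answers nor on $\rho$.
\end{proof}

\section{Proofs of Theorems~\ref{thm:tensor} and~\ref{thm:single}}
\label{app:tensor}

In this appendix, $\mu_i$ is the standard Gaussian distribution on $\R^{d_i}$.

\subsection{Proof of Theorem~\ref{thm:tensor}}

\begin{proof}
Let $C'\ge1$ be the factor in the error bound of Theorem~\ref{thm:general}, and take $\epsilon=1/(40C')$. For a uniform pattern, use Theorem~\ref{thm:uniform} instead, with $C'=7(4k)^{j-1}$ and $m=\lceil(H/\epsilon)^{1/k}\rceil$. In both cases the number of queries is as claimed.

\paragraph{Step 1: one candidate for each scale.}
For each $t\in\{2^i:i\in\mathbb Z\}$, run the learner with the metric $\rho_t(u,v)=\min\{1,|u-v|/t\}$, and call its output $\calB_t$. All runs use the same queries. By Lemma~\ref{lem:gauss}, $\opt\le\Delta/t$ under $\rho_t$. Hence, for an independent $x\sim\mu$,
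\begin{equation}
\label{eq:scale}
\Prob\big(|\calB_t(x)-\calX^\star(x)|\ge t\big)\le\frac{C'\Delta}{t}+\frac1{40}.
\end{equation}

\paragraph{Step 2: selection.}
One more query reveals $\calX^\star(x)$. If some $\calB\in\setF$ has $\calB(x)=\calX^\star(x)$, return it. Otherwise, say that $t$ \emph{passes} if $|\calB_t(x)-\calX^\star(x)|<t$, and return $\calB_t$ for the smallest passing $t$. It exists because $\setF$ is finite, so all large scales pass and all small scales fail.

A nonzero form almost surely does not vanish at $x$. If $\Delta=0$, the output is therefore $\calX^\star$ almost surely. Let $\Delta>0$, so that the second rule applies almost surely. Let $t_0$ be the power of two in $[40C'\Delta,80C'\Delta)$. By \eqref{eq:scale}, $t_0$ passes with probability at least $19/20$.

The candidates are independent of $x$. By Lemma~\ref{lem:gauss}, the probability that some $t\le t_0$ passes although $\|\calB_t-\calX^\star\|_F>\gamma\Delta$ is at most
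\[
\sum_{t\le t_0}2^k\Big(\frac t{\gamma\Delta}\Big)^{1/2}\le2^{k+2}\Big(\frac{80C'}{\gamma}\Big)^{1/2}.
\]
This equals $1/20$ for $\gamma=80^3\,4^kC'$, which completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:single}}

\begin{proof}
Let $\delta=\epsilon/3$, and let $\|\cdot\|$ denote the norm of $L_2(\mu)$.

\paragraph{Step 1: centering and clipping.}
Obtain $\calB_0$ from Theorem~\ref{thm:tensor} with $j=1$, and put $\calR=\calX^\star-\calB_0$. With probability at least $0.9$, we have $\|\calR\|_F\le\gamma\Delta$. Use one query to evaluate $\calR(x')$ at a fresh $x'\sim\mu$. If this value is zero, then $\calR=0$ almost surely, and we return $\calB_0$. Otherwise, set
\[
T=10^4\,4^k\,3^{k/2}\,\gamma\,|\calR(x')|/\delta .
\]
By Lemma~\ref{lem:gauss} and Markov's inequality, $10^{-4}4^{-k}\|\calR\|_F\le|\calR(x')|\le10\|\calR\|_F$ with probability at least $0.98$. Fix $\calB_0$ and $x'$ for which both events hold. Then
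\[
3^{k/2}\gamma\|\calR\|_F/\delta\le T\le C(k,\delta)\Delta .
\]
Let $f$ be the form $\calR$ with its values clipped to $[-T,T]$. For $\calB\in\setF$, let $h_\calB$ be the form $\calB-\calB_0$ clipped in the same way. Clipping is $1$-Lipschitz, and $|\calR(x)-f(x)|\le\calR(x)^2/T$. Lemma~\ref{lem:gauss} thus gives
\begin{equation}
\label{eq:clip}
\min_{\calB\in\setF}\|h_\calB-f\|\le\Delta,\qquad \|\calR-f\|\le3^{k/2}\|\calR\|_F^2/T\le\delta\Delta .
\end{equation}
A slice of $f$ is computed from one contraction of $\calX^\star$.

\paragraph{Step 2: squared loss.}
Run \eqref{eq:nested} with $j=1$, the functions $h_\calB$, and the loss $\rho(u,v)=(u-v)^2/(8T^2)\le1$. Here every $g_l$ equals $f$, so the derivation of \eqref{eq:chain} does not use the triangle inequality. Hence $\Psi_k\le\Delta^2/(8T^2)+H/m^k$.

Let $g(x)$ be the mean of $h_\calB(x)$ under $\pi_k$. The map $u\mapsto e^{-u^2/(8T^2)}$ is concave on $[-2T,2T]$, so $\rho(g(x),f(x))\le\Phi_1(\pi_k,\ell_f(x))$. Therefore
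\[
\E\|g-f\|^2\le\Delta^2+\frac{8T^2H}{m^k}\le(1+\delta)^2\Delta^2,
\]
provided that $m$ is at least a sufficiently large multiple of $H^{1/k}$. The multiple depends only on $k$ and $\delta$, so the queries can be fixed in advance.

\paragraph{Step 3: averaging and projection.}
Let $\bar g$ be the average of $\lceil40/\delta^2\rceil$ independent copies of $g$. We have $\|\E g-f\|\le(1+\delta)\Delta$ and $\E\|\bar g-\E g\|^2\le\delta^2\Delta^2/10$. By Markov's inequality and \eqref{eq:clip}, $\|\bar g-\calR\|\le(1+3\delta)\Delta$ with probability at least $0.9$.

The multilinear forms are a subspace of $L_2(\mu)$ that contains $\calR$, and on it $\|\cdot\|$ equals the Frobenius norm. Let $\wh\calX$ be $\calB_0$ plus the orthogonal projection of $\bar g$ onto this subspace. Then $\|\wh\calX-\calX^\star\|_F\le(1+\epsilon)\Delta$, and the total failure probability is at most $0.22$. The last assertion follows from the triangle inequality.
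\end{proof}

\section{Proofs of Proposition~\ref{prop:lower}, Theorem~\ref{thm:lower} and Corollary~\ref{cor:derivative}}
\label{app:lower}

Let $\alpha$ attain the maximum in \eqref{eq:beta}. For $N\ge1$, put $d_i=\lfloor N^{\alpha_i}\rfloor$ and $D=\prod_id_i$. Since $\lfloor u\rfloor\ge u/2$ for $u\ge1$,
\begin{equation}
\label{eq:box}
2^{-k}N\le D\le N,\qquad\prod_{i\in S}d_i\ge2^{-k}N^\beta\quad\text{for all }S\in\setS .
\end{equation}
On a box of this shape, an answer of type $S$ consists of $D/\prod_{i\in S}d_i$ numbers. A learner with at most $2^{-k-1}N^\beta$ queries therefore receives at most $D/2$ numbers. We draw the target at random, so we may assume that the learner is deterministic.

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Take $N=V/(4\epsilon)$, so that $D\ge4V$. Let $\setF$ consist of the indicators of the $V$-element subsets of $[d_1]\times\dots\times[d_k]$. Its VC dimension is at most $V$, and $H\le V\log(eD/V)\le V\log(1/\epsilon)$.

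Draw $f$ uniformly from $\setF$. After the queries, reveal further entries until exactly $\lfloor D/2\rfloor$ have been seen. At every stage, the remaining ones are placed uniformly among the unseen entries. The expected number of unseen ones at the end is thus at least $V/2$. Each unseen entry has conditional probability at most $2V/D\le1/2$ of being one, so predicting zero there is optimal. The expected error is at least $V/(2D)\ge2\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $N=H_0/\log(1+1600\gamma)$. Let $\setF$ be a $\sqrt D/(200\gamma)$-net of the ball of radius $4\sqrt D$ in $\R^{d_1\times\dots\times d_k}$. The volume bound allows $|\setF|\le(1+1600\gamma)^D\le e^{H_0}$.

Let $\calX^\star$ have independent standard Gaussian entries. With probability at least $15/16$, it lies in the ball, and then $\gamma\Delta\le\sqrt D/200$. Every number received is a linear functional of $\calX^\star$ chosen from the earlier answers. By induction over the queries, the conditional law of $\calX^\star$ given all answers is a standard Gaussian on an affine subspace of dimension $D'\ge D/2$.

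Among balls of a given radius, the centered one has the largest standard Gaussian measure~\cite{anderson}. By Lemma~\ref{lem:gauss}, the success probability is therefore at most
\[
\frac1{16}+2\Big(\frac{\sqrt D}{200\sqrt{D'}}\Big)^{1/2}\le\frac1{16}+2\Big(\frac{\sqrt2}{200}\Big)^{1/2}<\frac14.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:derivative}]
Let $j=k-r$. The oracle returns a known multiple of $\calX^\star(v,\dots,v,\cdot)$, with $j$ copies of $v$. By polarization,
\[
\calX^\star(x_1,\dots,x_j,\cdot)=\frac1{2^jj!}\sum_{s\in\{\pm1\}^j}s_1\cdots s_j\,\calX^\star(v_s,\dots,v_s,\cdot),\qquad v_s=\sum_{i=1}^js_ix_i .
\]
Since $\calX^\star$ is symmetric, $2^j$ calls simulate a contraction along any $j$ modes. Theorem~\ref{thm:tensor} gives the upper bound.

For the lower bound, let $d=\lfloor(H/\log(1+1600\gamma))^{1/k}\rfloor$. Repeat the proof of Theorem~\ref{thm:lower} in the space of symmetric tensors over $\R^d$, whose dimension $D$ lies between $d^k/k!$ and $d^k$. Each call reveals at most $d^r$ linear functionals. Hence more than $d^{k-r}/(2\,k!)$ calls are needed.
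\end{proof}

\section{Auxiliary Material}

\begin{lemma}
\label{lem:gauss}
Let $\calD\ne0$ be a tensor of order $k$, and let $x_1,\dots,x_k$ be independent standard Gaussian vectors. For every $t>0$,
\[
\E\calD(x)^2=\|\calD\|_F^2,\qquad\E\calD(x)^4\le3^k\|\calD\|_F^4,\qquad\Prob(|\calD(x)|\le t)\le2^k\big(t/\|\calD\|_F\big)^{1/2}.
\]
Moreover, a standard Gaussian vector $g\in\R^D$ satisfies $\Prob(\|g\|_2\le t)\le2(t/\sqrt D)^{1/2}$.
\end{lemma}

\begin{proof}
Let $W$ be a matrix with $\|W\|_F=1$, and let $g$ be standard Gaussian. Then $\|Wg\|_2^2$ has the law of $\sum_i\lambda_ig_i^2$ for a probability vector $\lambda$, and its mean is one. Convexity of $u^2$ and $u^{-1/4}$ gives
\[
\E\|Wg\|_2^4\le3,\qquad\E\|Wg\|_2^{-1/2}\le\E|g_1|^{-1/2}=\frac{\Gamma(1/4)}{2^{1/4}\sqrt\pi}<2 .
\]
Contract $\calD$ one mode at a time, and apply these bounds conditionally to the corresponding unfolding. This proves the two moment statements and $\E|\calD(x)|^{-1/2}\le2^k\|\calD\|_F^{-1/2}$. Markov's inequality gives the third statement. The last one follows in the same way with $W=I/\sqrt D$.
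\end{proof}

\end{document}
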